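# List Decoding from Adversarial Erasures with Feedback under the $(d,\infty)$-RLL Input Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder with causal, noiseless feedback must obey the $(d,\infty)$-runlength limited (RLL) constraint, and an adversary may erase any fraction $p\in(0,1]$ of its symbols. We study the largest rate $C_{d,L}(p)$, in nats, at which the decoder can always produce a list of $L\ge2$ messages containing the transmitted one. Let $C_0$ be the noiseless capacity of the constraint. For $d\le 2$ the answer is $(1-p)C_0$. For $d\geq3$ and $L\ge d$, it equals $(1-p)\ln(1+1/d)$ if and only if $p$ is at least an explicit threshold. In both cases an input distribution designed by Rameshwar and Kashyap (2021) for random erasures is optimal. We also find the capacity at every $p$ for $d=3$ and all $L$, and for all $d$ when $L+1\le e(d+1)C_0$. Finally, we determine it up to a factor $1+o(1)$ as $d\to\infty$, uniformly in $L$ and $p$. For fixed $p<1$ and $L\ge d$, it is asymptotic to an explicit constant over $d$, whereas random erasures allow rates of order $(\ln d)/d$.

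## I. Introduction

The binary erasure channel (BEC) with erasure probability $\epsilon$ has capacity $1-\epsilon$ bits. If the decoder may output a short list, the same rate is achievable when the erased positions are chosen by an adversary [1]. Coding against an adversary with feedback goes back to Berlekamp [2]; see the survey [3], and [4], [5] for list decoding and for mixed errors and erasures.

Now require the input to obey the $(d,\infty)$-RLL constraint, so that at least $d$ zeros separate any two ones. For random erasures, the feedback capacity was found for $d=1$ in [6], and larger $d$ were studied in [7]–[9]. The work closest to this paper is that of Rameshwar and Kashyap [8]. Their input distribution holds the conditional probability of a $1$, given the past outputs, at a constant $a\le\frac1{d+1}$, except during the $d$ zeros that follow a received $1$. The erasure probability plays no part in its definition, and it is valid along every erasure pattern.

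This suggests a question. What does that distribution guarantee against the worst erasure pattern, and can anything do better? Lists are needed to pose the question for all $p$. An adversary can confuse any two messages by erasing the positions, at most about $2n/(d+1)$ out of $n$, where one of them sends a $1$.

For lists of size $L\ge d$, we show that the distribution of [8] is optimal at every $p$ when $d\le2$. When $d\ge3$, the endpoint $a=\frac1{d+1}$ is optimal above a sharp threshold in $p$. Below the threshold it pays to lower the probability of a $1$ after erasures. A one-parameter family of such rules attains the capacity for $d=3$, and attains it asymptotically as $d\to\infty$ for all $L$ and $p$.

Letting the probability of a $1$ depend on the current run of erasures was proposed for random erasures in [9]; no result of that paper is used here. The proofs also borrow three classical ideas: list reduction followed by disambiguation [10], the translation argument of [2], and Blackwell's approachability strategy [11].

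## II. Notation and Preliminaries

### A. Notation

Logarithms are natural, $z^+=\max\{z,0\}$, and $D=d+1$. For a word $y$ over $\mathscr Y=\{0,?,1\}$, we write $|y|$ for its length, $y^t$ for its prefix of length $t$, and $\nu(y)$ for its number of erasures.

There are $e^{n(C_0+o(1))}$ constrained words of length $n$, where $C_0=C_0(d)$ solves
$$1-e^{-C_0}=e^{-DC_0}.\tag{1}$$
For $d=1,2,3$ we have $C_0\approx0.4812,\ 0.3822,\ 0.3223$. Equation (1) gives $DC_0\sim\ln d$ as $d\to\infty$.

### B. Problem Definition

A *code tree* of depth $n$ assigns an input $g(y)\in\{0,1\}$ to each word with $|y|<n$, so that the inputs $X_t=g(y^{t-1})$ obey the constraint along every output sequence. The tree is *consistent* with $y$ if $y_t\in\{X_t,?\}$ for all $t\le|y|$.

**Definition II.1.** Let $L\ge2$ and $0<p\le1$. An $(n,M,p,L)$ feedback code assigns a code tree of depth $n$ to each of $M$ messages, so that every $y\in\mathscr Y^n$ with $\nu(y)\le pn$ is consistent with at most $L$ messages. If $M_n$ is the largest possible $M$, then
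$$C_{d,L}(p)=\limsup_{n\to\infty}\tfrac1n\ln M_n .$$

Messages consistent with the outputs so far are called *survivors*. The list size will enter through
$$\xi_L=\min\Big\{1,\frac{L+1}{d+1}\Big\}.$$

### C. Admissible Pairs

For a random code tree, let $m(y)$ be the probability that it is consistent with $y$. Given $A\ge0$ and $\xi\in(0,1]$, put
$$B=A(1/\xi-1),\qquad \alpha=e^{-A},\qquad \beta=e^{B}.$$

**Definition II.2.** The pair $(A,\xi)$ is *admissible* if, for every $N$, some random tree of depth $N$ satisfies
$$m(y)\le e^{-A(|y|-\nu(y)/\xi)}=\alpha^{|y|-\nu(y)}\beta^{\nu(y)}\quad\text{for all }|y|\le N.\tag{2}$$

Thus each channel use yields $A$ nats, and each erasure costs $1/\xi$ channel uses. Since $m\le1$, admissibility is preserved when $A$ or $\xi$ decreases. It is also a closed condition, because the distributions on trees of depth $N$ form a compact simplex. Let $A_d(\xi)$ be the largest admissible $A$. It is nonincreasing in $\xi$, and it is finite by the next lemma.

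**Lemma II.1.** *Every admissible pair satisfies the following.*

(a) $A\le C_0$; *equivalently,* $1-\alpha\le\alpha^D$.

(b) $\alpha\sum_{j=0}^d\beta^j\ge d$.

(c) $\alpha\sum_{j=0}^{d-2}\beta^j+\alpha^2\beta^{d-1}\ge d-1$.

(d) $\alpha^2\beta^{d-1}\ge\frac{d-1}{d+1}$.

(e) *If $1>q_1\ge\dots\ge q_D\ge0$ and $G_t=\prod_{i\le t}(q_i\beta+(1-q_i)\alpha)$, then*
$$\sum_{t=1}^D\frac{G_{t-1}-G_t}{1-q_t}\le1 .$$

*Proof.* Part (a) holds because $m(y)$ sums to $1$ over the constrained binary words of length $N$. The other parts use the fact that a tree sends at most one $1$ in the first $D$ steps of any path.

For (b), each tree is consistent with at least $d$ of the words $?^j0$, $0\le j\le d$. For (c), each tree is consistent with at least $d-1$ of the words $?^j0$, $0\le j\le d-2$, and $?^{d-1}00$. In each case, sum (2) over these words.

For (d), let $Y^D$ be a uniformly random arrangement of two zeros and $d-1$ erasures. Fix a tree. Since $X_t$ is determined by $Y^{t-1}$, exchangeability gives $P(X_t=1,Y_t=0)=P(X_t=1,Y_D=0)$. Summing over $t$ bounds the probability of inconsistency by $P(Y_D=0)=2/D$. Now average over the tree and apply (2).

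For (e), let the $Y_t$ be independent of each other and of the tree, with $Y_t=\,?$ with probability $q_t$ and $Y_t=0$ otherwise. Put $\mu_t=\mathbb E\,m(Y^t)$, so that $\mu_0=1$ and $\mu_t\le G_t$. The ratio $(\mu_{t-1}-\mu_t)/(1-q_t)$ is the probability that the tree is consistent with $Y^{t-1}$ and $X_t=1$. These events are disjoint, so the ratios sum to at most $1$. Since $q_t$ is nonincreasing, each of $\mu_1,\dots,\mu_D$ has a nonpositive coefficient in that sum. We may therefore replace $\mu_t$ by $G_t$. ∎

## III. Main Results

The first theorem shows that the capacity is a straight line for lists of size up to order $\ln d$, and that this order is sharp.

**Theorem III.1.** *We always have $C_{d,L}(p)\le C_0(1-p/\xi_L)^+$.*

1. *If $\xi_L\le eC_0$, equality holds for every $p$. This covers all $L$ when $d\le2$, and $L=2$ when $d=3$.*
2. *If $\xi_L>11C_0$, the inequality is strict for $0<p<\xi_L$.*

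For $d\ge3$, put $\alpha(\beta)=d/(1+\beta+\dots+\beta^d)$ and consider the inequalities
$$\alpha(\beta)\ge e^{-C_0},\qquad \alpha(\beta)\,\beta^{d-1}\big(1+\beta-\alpha(\beta)\big)\le1.\tag{3}$$
Both are strict at $\beta=1$; for the first, use (1) and $(1+1/d)^d<d$. Let $\beta_d$ be the smallest $\beta>1$ at which one of them is an equality, and set
$$\sigma_d=\frac{\ln\big((1+\beta_d+\dots+\beta_d^d)/(d+1)\big)}{\ln\beta_d},\qquad p_d=\frac{\sigma_d}{1+\sigma_d}.$$

**Theorem III.2.** *Let $d\ge3$ and $L\ge d$. Then*
$$C_{d,L}(p)\ge(1-p)\ln\Big(1+\frac1d\Big),$$
*with equality if and only if $p\ge p_d$. For $d=3$ and every $p$,*
$$C_{3,L}(p)=\max\Big\{(1-p)C_0-p\ln\beta_3,\ (1-p)\ln\tfrac43\Big\},$$
*where $\beta_3\approx1.02311$ solves $1+\beta+\beta^2+\beta^3=3e^{C_0}$.*

*Remark.* Numerically, $p_3\approx0.602$ and $p_4\approx0.668$. The proof shows that $p_d>d/(d+2)$.

For the limit of large $d$, define $\tau(1)=1$ and
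$$\tau(\xi)=\ln\frac1\xi+\frac2{\sqrt{1-\xi}}-\frac{2\xi}{1-\xi}\ln\big(1+\sqrt{1-\xi}\big),\qquad0<\xi<1.$$
Expanding the last logarithm shows that $\tau$ is continuous at $1$. Hence $\tau(\xi)-\ln(1/\xi)$ is bounded on $(0,1]$.

**Theorem III.3.** *As $d\to\infty$,*
$$C_{d,L}(p)=\frac{1+o(1)}{d}\,\sup_{0<\xi\le\xi_L}\min\{\tau(\xi),\ln d\}\Big(1-\frac p\xi\Big)^+,$$
*where the $o(1)$ is uniform over $L\ge2$ and $p\in(0,1]$.*

Since $\tau$ is continuous on $[p,1]$, we obtain the following.

**Corollary III.1.** *Fix $p\in(0,1)$, and let $d\to\infty$ with $\xi_L\to\xi_\infty>p$. Then*
$$d\,C_{d,L}(p)\to\max_{p\le\xi\le\xi_\infty}\tau(\xi)\Big(1-\frac p\xi\Big).$$

*Remark.* For $L\ge d$ and $p=1/2$, the limit is about $0.666$. For random erasures of probability $p$, the lower bound of [8, Theorem III.1] is asymptotic to $\frac{1-p}{2-p}\cdot\frac{\ln d}d$. The capacities for random and adversarial erasures, which agree for unconstrained inputs and large lists, therefore differ here by an unbounded factor.

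All three theorems rest on the following reduction, proved in Appendix A.

**Proposition III.1.** *For all $d\ge1$, $L\ge2$ and $0<p\le1$, the limit superior in Definition II.1 is a limit, and*
$$C_{d,L}(p)=\sup_{0<\xi\le\xi_L}A_d(\xi)\Big(1-\frac p\xi\Big)^+.$$
*In particular, the capacity is the same for all $L\ge d$.*

## IV. Construction of the Input Distribution

### A. A Family of Rules

Fix $A\in(0,C_0]$, $\xi\in(0,1]$ and a step size $\eta\in(0,1]$. Along any sequence $w$ over $\{0,?\}$, start from $m_0=1$ and $s_0=0$, and define
$$v_t=(A-\eta s_{t-1})^+,\qquad u_t=m_{t-1}(1-e^{-v_t}),$$
$$(m_t,s_t)=\begin{cases}(m_{t-1}-u_t,\ s_{t-1}+v_t-A),&w_t=0,\\ (m_{t-1},\ s_{t-1}+B),&w_t=\,?.\end{cases}$$
Here $m_t$ is the surviving mass, $u_t$ is the mass that sends a $1$, and $s_t$ is the slack in (2). Note that $u_t$ does not depend on $w_t$. Induction gives
$$s_t\ge0,\qquad u_t\le(1-\alpha)m_{t-1},\qquad m_te^{s_t}=\alpha^{t-\nu(w^t)}\beta^{\nu(w^t)}.\tag{4}$$

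**Lemma IV.1.** *The pair $(A,\xi)$ is admissible if, for all $w$ and $r\ge0$,*
$$u_{r+1}+\dots+u_{r+D}\le m_r.\tag{5}$$

*Proof.* We describe a randomized encoder; drawing its coins in advance gives a random tree. Suppose that no $1$ has been received before time $t$. The encoder sends $0$ if one of its last $d$ inputs is $1$. Otherwise it sends $1$ with probability $u_t/f_t$, where
$$f_t=m_r-\sum_{i=r+1}^{t-1}u_i,\qquad r=(t-D)^+,$$
and $0/0=0$. By (5), this is a probability.

Suppose inductively that, for $i<t$, consistency with $w^i$ has probability $m_i$, and consistency with $w^{i-1}$ together with $X_i=1$ has probability $u_i$. For $r<i<t$, the latter event says exactly that the encoder is consistent with $w^r$ and sends its next $1$ at time $i$. Hence $f_t$ is the probability of being consistent with $w^{t-1}$ and free to send a $1$. The two assertions follow for $i=t$. By (4), inequality (2) holds on words without a $1$.

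When a $1$ is first received, say at time $t$, the encoder sends $d$ zeros and restarts with fresh coins. For $0\le j\le d$,
$$m(y^{t+j})\le u_t\le(1-\alpha)m_{t-1}\le\alpha^Dm_{t-1}.$$
Each symbol multiplies the right side of (2) by at least $\alpha$, so (2) holds up to the restart. Both sides of (2) factor at a restart, so it holds for all words. ∎

*Remark.* When $\xi=1$, the slack is always zero and the conditional probability of a $1$ is the constant $a=1-\alpha$. This is the distribution of [8]. Lemma IV.1 extends the construction given there to varying probabilities.

### B. The Rule with $\eta=1$

**Lemma IV.2.** *If $0<A\le C_0$ and $1-\alpha\le e\alpha^DA/\xi$, then $(A,\xi)$ is admissible. Consequently $A_d(\xi)=C_0$ for $\xi\le eC_0$, and for every $\xi$,*
$$DA_d(\xi)\ge\min\{DC_0,\ 1+\ln(1/\xi)\}.\tag{6}$$

*Proof.* Take $\eta=1$. Let $t$ be the last index in the sum (5) with $u_t>0$; if there is none, (5) is trivial. We may assume $w_t=0$, and then $s_t=0$. Suppose that $k$ of $w_{r+1},\dots,w_t$ are erasures. By (4) and $e^z\ge ez$,
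$$m_t\ge m_r\alpha^De^{kA/\xi}\ge k(1-\alpha)m_r .$$
The terms of (5) at zeros add up to $m_r-m_t$. Those at erasures add up to at most $k(1-\alpha)m_r\le m_t$. This proves (5). The first consequence follows from (1) and Lemma II.1(a), and the second from $1-\alpha\le A$. ∎

**Lemma IV.3.** *If $d\ge3$ and $1\le\beta\le\beta_d$, the pair with parameters $\beta$ and $\alpha=\alpha(\beta)$ is admissible.*

*Proof.* Take $\eta=1$ and put $a_i=1-\alpha\beta^i$, so that $a_0+\dots+a_d=1$. The second inequality in (3) gives
$$(1-\alpha)\alpha\beta^{i-1}\le a_i,\qquad1\le i\le d.\tag{7}$$
In particular, every $a_i$ is positive.

In (5), scale so that $m_r=1$, and assume $w_{r+D}=0$. Let $h\le d$ be the number of erasures before the first zero of the window. For $i\le h$ we have $s_{r+i}\ge iB$, and so $u_{r+1+i}\le a_i$. The mass after the first zero is therefore
$$1-u_{r+1+h}=\rho(1-a_h)=\rho\alpha\beta^h\quad\text{for some }\rho\ge1 .$$
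For $i>h$, (4) and (7) give $u_{r+1+i}\le(1-\alpha)\rho\alpha\beta^h\le\rho a_i$. With $S=\sum_{i<h}a_i$, the sum in (5) is at most
$$S+1-\rho(1-a_h)+\rho(1-S-a_h)=1-(\rho-1)S\le1 .\qquad∎$$

### C. The Rule with Small $\eta$

Fix $\xi\in(0,1)$ and $c>0$, and put $\theta=c/\xi$ and $b=\theta-c$. The choice $A=c/D$ then gives $B=b/D$. For $0\le\omega\le\theta/b$, define
$$\gamma(\omega)=\max_{0\le V\le c}\Big(V-\frac{bV\omega}{\theta-V}\Big).\tag{8}$$
The objective is concave in $V$ and is maximized at $V^*(\omega)=\theta-\max\{b,\sqrt{b\theta\omega}\}$. Hence
$$\gamma(\omega)=\begin{cases}c(1-\omega),&\omega\le1-\xi,\\ \theta\big(1-\sqrt{(1-\xi)\omega}\big)^2,&\omega\ge1-\xi.\end{cases}$$
This function is Lipschitz and decreases from $c$ to $0$. Let $\varphi$ solve
$$\varphi'=\gamma(\varphi),\qquad\varphi(0)=0 .$$
Then $\varphi$ is strictly increasing and concave, and stays below $\theta/b$.

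Substituting $z=\sqrt{(1-\xi)\omega}$ in the second range shows that $\varphi$ reaches $1$ at time
$$\int_0^1\frac{d\omega}{\gamma(\omega)}=\frac1c\ln\frac1\xi+\frac{2\xi}{c(1-\xi)}\Big[\frac1{1-z}+\ln(1-z)\Big]_{1-\xi}^{\sqrt{1-\xi}}=\frac{\tau(\xi)}c.\tag{9}$$
Thus $\varphi(1)-1$ has the sign of $c-\tau(\xi)$. Also $\tau\ge1$, because $\gamma\le c$.

**Lemma IV.4.** *If $c<\tau(\xi)$, then $(c/D,\xi)$ is admissible for all large $d$.*

*Proof.* For large $d$ we have $c/D\le C_0$. Take $\eta=D^{-1/2}$ and write $V_t=Dv_t\in[0,c]$. The recursion gives
$$V_{t+1}=(V_t-\eta b)^+\ \text{ if }w_t=\,?,\qquad V_{t+1}\le V_t+\eta(c-V_t)\ \text{ if }w_t=0.$$
For $0\le n\le D$, put $\varphi_n=\varphi(n/D)<1$ and $\gamma_n=\gamma(\varphi_n)>0$. Then
$$\gamma_n/D\le\varphi_n-\varphi_{n-1}\le c/D,\qquad 1\le n\le D.\tag{10}$$
Define
$$\psi_n(V)=\frac{\big((V-\gamma_n)^+\big)^2}{2b\eta D},\qquad\kappa=\frac{\eta\theta^2}{2bD}+\frac{c^2}{D^2}.$$
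Each $\psi_n$ is nondecreasing and vanishes for $V\le0$, and $\psi_{n-1}\le\psi_n$. For $|h|\le\theta$, Taylor's inequality gives
$$\psi_n(V+\eta h)\le\psi_n(V)+\frac{h(V-\gamma_n)^+}{bD}+\frac{\eta\theta^2}{2bD}.\tag{11}$$

We claim that, for all $w$, $r$ and $0\le n\le D$,
$$\frac{u_{r+1}+\dots+u_{r+n}}{m_r}\le\varphi_n+\psi_n(V_{r+1})+n\kappa.\tag{12}$$
This is clear for $n=0$. For the induction step, write $V=V_{r+1}$ and apply the hypothesis to the last $n-1$ terms.

If $w_{r+1}=\,?$, the mass is unchanged. By (11) with $h=-b$, the left side of (12) is at most
$$\varphi_{n-1}+\frac{V-(V-\gamma_n)^+}{D}+\psi_n(V)+n\kappa .$$
The numerator is at most $\gamma_n$, so (10) gives (12).

If $w_{r+1}=0$, the left side of (12) is at most
$$1-e^{-V/D}+e^{-V/D}\big(\varphi_{n-1}+\psi_n(V_{r+2})+(n-1)\kappa\big).$$
Use $1-e^{-V/D}\le V/D$, the upper bound in (10), and (11) with $h=c-V$. The last expression is then at most
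$$\varphi_{n-1}+\frac1D\Big[V(1-\varphi_n)+\frac{(c-V)(V-\gamma_n)^+}{b}\Big]+\psi_n(V)+n\kappa .$$
The bracket is at most $\gamma_n$. This is obvious for $V\le\gamma_n$. For $V>\gamma_n$ it rearranges to $V-bV\varphi_n/(\theta-V)\le\gamma_n$, which holds by (8). Again (10) gives (12).

At $n=D$, the right side of (12) is $\varphi(1)+O(D^{-1/2})$. Since $\varphi(1)<1$, condition (5) holds for large $d$. ∎

## V. Proof of Theorem III.1

The upper bound follows from Proposition III.1 and Lemma II.1(a). Part 1 follows from Lemma IV.2. The listed cases hold because $eC_0>1$ for $d\le2$ and $eC_0>3/4$ for $d=3$.

For part 2, we first show that $(C_0,\xi)$ is inadmissible when $11C_0<\xi\le1$. Suppose otherwise. By (1), $DC_0\ge\ln(1/C_0)>1$, so $k=\lceil1/C_0\rceil\le D$. Also $1\le kC_0\le12/11$.

In Lemma II.1(e), take $q_t=q$ for $t\le k$ and $q_t=0$ afterwards, where $q/(1-q)=eC_0$. The inequality there becomes
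$$eC_0(1-G_k)\le G_D .$$
Put
$$z=k\ln\big(1+q(e^{C_0/\xi}-1)\big)\le\tfrac{12}{11}\,e\,(e^{1/11}-1)<0.29 .$$
Then $G_k=e^{z-kC_0}\le e^{z-1}$ and $G_D=e^{z-DC_0}\le C_0e^z$. It follows that $e\le2e^z$, so $z\ge1-\ln2>0.3$, a contradiction.

Now fix $\xi'\in(11C_0,\xi_L)$. We have shown that $A_d(\xi')<C_0$. Splitting the supremum in Proposition III.1 at $\xi'$ gives, for $0<p<\xi_L$,
$$C_{d,L}(p)\le\max\big\{C_0(1-p/\xi')^+,\ A_d(\xi')(1-p/\xi_L)\big\}<C_0(1-p/\xi_L).\qquad∎$$

## VI. Proof of Theorem III.2

We describe pairs by the coordinates $(A,B)$. Since $\xi_L=1$, Proposition III.1 reads
$$C_{d,L}(p)=\sup\{(1-p)A-pB:\ (A,B)\text{ admissible}\}.\tag{13}$$
Put $F(B)=-\ln\alpha(e^B)$ and
$$A^\circ=F(0)=\ln(1+1/d),\qquad B^*=\ln\beta_d,\qquad A^*=F(B^*)=A^\circ+\sigma_dB^*.$$
By Lemma IV.3, both $(A^\circ,0)$ and $(A^*,B^*)$ are admissible. The function $F$ is strictly convex with $F'(0)=d/2$, so $\sigma_d>d/2$. We claim that every admissible pair satisfies
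$$A\le A^\circ+\sigma_dB.\tag{14}$$

If $B\le B^*$, Lemma II.1(b) gives $A\le F(B)$, and convexity gives (14). If $B>B^*$ and $A^*=C_0$, then (14) follows from Lemma II.1(a). If $e^B\ge d^2/(d^2-1)$, Lemma II.1(d) gives
$$2A\le2A^\circ+\ln\frac{d^2}{d^2-1}+(d-1)B\le2A^\circ+dB,$$
which implies (14).

In the remaining case, $\beta_d<e^B<d^2/(d^2-1)$ and the second inequality in (3) is an equality at $\beta_d$. For $t\in[B^*,B]$, let $H(t)$ be the left side of Lemma II.1(c) at
$$\beta=e^t,\qquad\alpha=\exp\big(-A^*-\tfrac d2(t-B^*)\big).$$
The equality in (3) says that $H(B^*)=d-1$. Moreover,
$$H'(t)=\alpha\sum_{j=0}^{d-2}\Big(j-\frac d2\Big)\beta^j-\alpha^2\beta^{d-1}.$$
Pair each index $j=d/2+i$ having $i>0$ with the index $d-2-j$, whose coefficient is $-(i+2)$. Each pair contributes a nonpositive amount, since
$$\beta^{2i+2}\le(1-d^{-2})^{-d}\le\frac d{d-1}\le\frac{i+2}i .$$
The unpaired terms are nonpositive too, so $H(B)\le d-1$. The left side of Lemma II.1(c) is strictly increasing in $\alpha$. Hence $A\le A^*+\frac d2(B-B^*)$, which proves (14).

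If $p\ge p_d$, then $(1-p)\sigma_d\le p$, and (13) and (14) give $C_{d,L}(p)=(1-p)A^\circ$. If $p<p_d$, the pair $(A^*,B^*)$ gives a strictly larger value.

Finally, let $d=3$. The first inequality in (3) becomes an equality at $\beta=1.02311\ldots$. Up to that point $\alpha(\beta)\le3/4$, so the left side of the second inequality is at most $0.75\cdot1.0232^2\cdot1.2732<1$. Thus $A^*=C_0$. All admissible pairs lie in the region $B\ge0$, $A\le\min\{C_0,A^\circ+\sigma_3B\}$. Its two vertices are $(A^\circ,0)$ and $(C_0,B^*)$, and (13) gives the stated formula. ∎

## VII. Proof of Theorem III.3

By Proposition III.1, it suffices to show that
$$\frac{DA_d(\xi)}{\min\{\tau(\xi),\ln d\}}\to1\quad\text{uniformly in }\xi\in(0,1].\tag{15}$$

We first show that $DA_d(\xi)\to\tau(\xi)$ for each fixed $\xi$. For $\xi=1$ and $d\ge3$, Lemmas II.1(b) and IV.3 give $A_d(1)=\ln(1+1/d)$, as required. For $\xi<1$, Lemma IV.4 gives the lower bound.

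For the upper bound, fix $c>\tau(\xi)$ and use the notation of Section IV-C. For $z\in[0,1]$, put
$$V(z)=V^*(\varphi(1-z)),\qquad q(z)=1-\frac b{\theta-V(z)},\qquad\rho(z)=c(1-q(z))-bq(z).$$
The function $q$ is continuous and nonincreasing, with values in $[0,\xi]$. Direct substitution gives
$$\rho=V(1-q)=\frac{bV}{\theta-V},\qquad\gamma(\varphi(1-z))=V(z)-\rho(z)\varphi(1-z).$$
With $G(z)=\exp(-\int_0^z\rho)$, it follows that
$$\frac{d}{dz}\big[G(z)\varphi(1-z)\big]=-G(z)V(z).$$

Take $A=c/D$ and $q_t=q(t/D)$ in Lemma II.1(e). Uniformly in $t$,
$$q_t\beta+(1-q_t)\alpha=1-\rho(t/D)/D+O(D^{-2}).$$
The sum in that lemma therefore converges to
$$\int_0^1\frac{G\rho}{1-q}\,dz=\int_0^1GV\,dz=\varphi(1).$$
By (9), $\varphi(1)>1$, so $(c/D,\xi)$ is inadmissible for large $d$. This proves pointwise convergence.

The functions $DA_d$ are monotone and $\tau$ is continuous, so the convergence is uniform on every interval $[\xi_0,1]$ with $\xi_0>0$. Since $\tau$ is bounded there and $\tau\ge1$, (15) holds on such intervals.

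For small $\xi$, fix $\delta\in(0,1)$. We claim that every admissible pair satisfies
$$DA\le\frac1{1-\delta}\ln\frac2{\delta\xi}.\tag{16}$$
If $A>\xi$, Lemma II.1(a) gives $\alpha^D\ge1-\alpha\ge A/2>\xi/2$, which suffices. If $A\le\xi$, use Lemma II.1(e) with constant $q=\delta\xi/2$. Since $e^{A/\xi}-1\le2A/\xi$, it gives
$$q\le G_D=\alpha^D\big(1+q(e^{A/\xi}-1)\big)^D\le e^{-(1-\delta)DA},$$
which is (16).

Together with (6) and Lemma II.1(a), this yields
$$\min\Big\{DC_0,\ \ln\frac1\xi\Big\}\le DA_d(\xi)\le\min\Big\{DC_0,\ \frac1{1-\delta}\ln\frac2{\delta\xi}\Big\}.$$
Choose $\xi_0$ so that both logarithms lie between $(1-\delta)\tau(\xi)$ and $(1+\delta)\tau(\xi)$ for $\xi\le\xi_0$. Since $DC_0\sim\ln d$ and $\delta$ is arbitrary, (15) follows. ∎

## VIII. Conclusions and Future Work

The list-decoding feedback capacity under adversarial erasures was found exactly in three regimes: $d\le3$; $\xi_L\le eC_0$; and $L\ge d\ge3$ with $p\ge p_d$. It was also found to first order as $d\to\infty$, uniformly in $L$ and $p$. The value $a=\frac1{d+1}$, which arose in [8] as a feasibility condition, is the optimal probability of a $1$ in the third regime.

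For fixed $d\ge4$, we have no closed form outside these regimes. It would be interesting to know whether the capacity is piecewise linear in $p$ for every $d$, as it is for $d\le3$. A second problem is to close the gap between the constants $e$ and $11$ in Theorem III.1.

## Appendix A

This appendix proves Proposition III.1.

*Achievability.* Fix an admissible pair with $\xi\le\xi_L$ and a rate $0<R<A(1-p/\xi)$. Put $M=\lceil e^{nR}\rceil$, $k=\lceil2n/\ln n\rceil$ and $J=D\xi_L=\min\{L,d\}+1$.

Draw $M$ independent trees of depth $n$ from a distribution satisfying (2). If $m(y)\le1/M$, the probability that at least $k$ of them are consistent with $y$ is at most $\binom MkM^{-k}\le1/k!$. For large $n$ we have $k!>3^{n+1}$. We can therefore fix the trees so that every such $y$ has fewer than $k$ survivors.

In the first phase, the messages follow these trees until the first time $t$ at which $A(t-\nu(y^t)/\xi)\ge\ln M$. If this phase contains $\nu_1$ erasures, its length is at most $(\ln M)/A+\nu_1/\xi+1$. It leaves fewer than $k$ survivors. All messages then send $d$ zeros.

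The second phase consists of frames of length $D$ and continues while at least $J$ messages survive. The first $J$ slots of each frame are assigned to distinct survivors. Each sends a $1$ in its own slot, and all other inputs are $0$. A message keeps its slot while it survives. Between frames, vacated slots go to survivors that hold none. The constraint is thus respected.

An unerased $0$ in an assigned slot eliminates its holder, and an unerased $1$ eliminates everyone else. Each frame therefore removes a survivor or contains at least $J$ erasures. With $\nu_2$ erasures, this phase lasts at most $D(k+\nu_2/J)\le Dk+\nu_2/\xi$ steps.

Regard any outputs after time $n$ as unerased, so that $\nu_1+\nu_2\le pn$. The total duration is at most $n(R/A+p/\xi)+o(n)$, which is less than $n$ for large $n$. At most $J-1\le L$ messages survive, and the block is completed with zeros.

*Converse.* Let $R$ exceed the supremum in the proposition, so that $R>0$. For $\Theta\ge0$, put $A(\Theta)=R+p\Theta$, and let
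$$K=\{\Theta\ge0:\ A(\Theta)\le\min(\xi_L\Theta,\ \ln2)\}.$$
This set is compact and does not contain $0$.

For $\Theta\in K$, the pair $A=A(\Theta)$, $\xi=A/\Theta$ has $\xi\le\xi_L$ and $A(1-p/\xi)=R$. It is therefore inadmissible. The sets of $\Theta\in K$ for which (2) can be met at depth $N$ are closed and decrease with $N$, and their intersection is empty. Hence there is a single $N\ge D$ such that, for every $\Theta\in K$, every random tree of depth $N$ has a word $y$ with
$$m(y)>e^{-A(\Theta)|y|+\Theta\nu(y)},\qquad1\le|y|\le N.\tag{17}$$

Fix an $(n,M,p,L)$ code. The adversary builds an output word by *moves*, each described by a triple $(t,\nu,\ell)$.

- A *real move* appends $t$ symbols, of which $\nu$ are erasures, and multiplies the number of survivors by $e^{-\ell}$.
- The *majority move* is the real move that appends the next input of at least half the survivors. It has $t=1$, $\nu=0$ and $\ell\le\ln2$.
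- A *deferred move* appends nothing now, but reserves $D$ positions and $J$ erasures at the end of the block. Its triple is $(D,J,0)$.

While at least $N$ positions remain, for each $\Theta\ge0$ there is a move with $1\le t\le N$, $0\le\ell\le N\ln2$ and
$$(\ell-Rt)+\Theta(\nu-pt)\le0.\tag{18}$$
If $A(\Theta)\ge\ln2$, use the majority move. If $A(\Theta)\ge\xi_L\Theta$, use a deferred move. Otherwise $\Theta\in K$, and we apply (17) to the next $N$ levels of the tree of a uniformly chosen survivor.

Let $z=(z_1,z_2)$ be the sum of the increments $\Delta=(\ell-Rt,\ \nu-pt)$ so far. If $z_1>0$, choose a move satisfying (18) with $\Theta=z_2^+/z_1$. Otherwise choose the majority move. In either case $\langle z^+,\Delta\rangle\le0$, where positive parts are taken coordinatewise. Hence
$$\|(z+\Delta)^+\|^2\le\|z^++\Delta\|^2\le\|z^+\|^2+\|\Delta\|^2 .$$
The increments are bounded, so $z_1,z_2\le O(\sqrt n)$ during the first $n$ moves.

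Stop when $T=\sum t$ first reaches $n-n^{2/3}$. For large $n$ we have $T\le n$ and
$$\sum\nu\le pT+O(\sqrt n)\le pn .$$
Now make $n-T$ majority moves. At least $Me^{-nR-O(n^{2/3})}$ messages survive, and only the reserved positions remain.

Suppose that $L+1$ messages survive. In the reserved positions, output $?$ whenever one of these messages sends a $1$, and $0$ otherwise. Each of them sends at most one $1$ in any $D$ consecutive positions, so each deferred move uses at most $J$ erasures. The resulting word has at most $pn$ erasures and is consistent with $L+1$ messages, which is impossible. Therefore $M\le Le^{nR+O(n^{2/3})}$. ∎
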